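# How Many Weak Learners Does Boosting Need on a Noisy Stream?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient boosting reduces the error exponentially in the number $N$ of weak learners when the loss is smooth and strongly convex. For general convex losses the known rates are polynomial. We determine the optimal rate for convex Lipschitz losses in every fixed output dimension, up to a logarithmic factor in the exponent. The weak learners need an edge $\gamma$ only on the conditional means of their regression targets, so arbitrary label noise is allowed. For scalar predictions, we give a streaming booster with excess risk $\exp(-\Omega(\gamma N/\ln N))$, using neither smoothness nor strong convexity. For predictions with two or more coordinates, the optimal rate is $\exp(-\tilde\Theta(\sqrt{\gamma N}))$. The lower bound allows the booster any regression targets and any way of combining predictions. It holds even for strongly convex losses, and even for smooth ones.

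## 1 INTRODUCTION

Gradient boosting (Friedman, 2001) minimizes a loss by solving a sequence of least-squares problems, each only slightly better than the trivial solution does. Its cost is the number $N$ of such problems. On a data stream, each of them needs its own online learner, updated on every example.

Hu, Sun, Venkatraman, Hebert and Bagnell (2017) set the goal of a streaming booster whose error falls exponentially in $N$. They reached it for losses that are both smooth and strongly convex. Without smoothness they obtained $O(\ln N/(\gamma^2N))$, where $\gamma$ is the edge of the weak learners. The absolute, quantile and hinge losses have neither property. Moreover, their edge assumption asks a weak learner to explain a fixed fraction of the realized gradients. This fails once the gradients consist mostly of label noise.

In this work, we ask which rate is achievable for all convex Lipschitz losses when a weak learner only has to explain a fraction $\gamma$ of the *predictable* part of its target. The answer depends on the dimension $m$ of the prediction. Put $\Lambda=\ln(1/\epsilon)$. The table gives the number of weak learners needed to come within $\epsilon$ of the Bayes risk on a long stream, for $\gamma\le1/2$ and $\epsilon$ small in terms of $m$ and $\gamma$.

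| Dimension | Hu et al., strongly convex | Sufficient, all convex losses | Necessary, even if strongly convex |
|---|---|---|---|
| $m=1$ | $\tilde O(1/(\gamma^2\epsilon))$ | $O(\Lambda\ln\Lambda/\gamma)$ (Thm. 5.1) | $\Omega(\Lambda/\gamma)$ (Prop. 6.1) |
| $m\ge2$ | $\tilde O(1/(\gamma^2\epsilon))$ | $O(m\Lambda^2/\gamma)$ (Thm. 5.2) | $\Omega(\Lambda^2/(\gamma\ln\Lambda))$ (Thm. 6.2) |

For fixed $m$, both rows are tight up to a factor $\ln\ln(1/\epsilon)$. Our main results are Theorems 5.1 and 6.2. The first shows that every scalar convex loss, including the quantile loss, needs almost as few weak learners as the square loss. The second shows that adding one output coordinate makes an exponential rate impossible.

## 2 RELATED WORK

The closest work is Hu et al. (2017), whose protocol we adopt. Their non-smooth rate extends the batch result of Grubb and Bagnell (2011). For convex Lipschitz losses, Grubb and Bagnell, and later Fouillen et al. (2018), obtain $O(1/\sqrt N)$. The latter often observe linear convergence in experiments. Under smoothness assumptions, momentum (Lu et al., 2020) and regularized Newton steps (Zozoulenko et al., 2026) give $O(1/N^2)$, and Newton steps give linear rates under further curvature conditions. These bounds do not depend on $m$, whereas our vector bound does.

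A second line of work uses weak learners with a regret guarantee against a hypothesis class, and competes with its span or convex hull (Beygelzimer et al., 2015a; Hazan and Singh, 2021; Noarov and Roth, 2026). That oracle and benchmark differ from ours. Non-linear combinations of weak hypotheses appear in Kalai and Servedio (2005) and Alon et al. (2021). Langford et al. (2006) reduce quantile regression to one classification problem per threshold.

Our proofs borrow several ideas.

- Theorem 5.2 is a short adaptation of the center-of-gravity method with inexact gradients, as used for statistical queries by Feldman et al. (2017).
- Theorem 5.1 takes rewinding from interactive coding and noisy search (Schulman, 1992; Feige et al., 1994), and the use of logarithmically many checkpoints from Haeupler and Resch (2018). Its line search is analyzed with a product potential, as in Radzik (1992).
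- Theorem 6.2 combines pointer chasing (Nisan and Wigderson, 1993) with a randomized resisting oracle in the spirit of Nemirovski and Yudin (1983).

## 3 PRELIMINARIES

Predictions lie in the Euclidean ball $\mathcal Y\subset\mathbb R^m$ of diameter 1 centered at the origin. Round $t\le T$ brings features $x_t$ and then a convex 1-Lipschitz loss $\ell_t:\mathcal Y\to\mathbb R$. We write $\nabla\ell_t(y)$ for a chosen subgradient of norm at most 1. Only differences of loss values matter. All maps are assumed Borel.

A bar denotes conditional expectation given everything that precedes $\ell_t$: the earlier rounds, $x_t$, and all random seeds. The **excess risk** of predictions $y_t$ is
$$\mathcal E=\frac1T\sum_{t=1}^T\mathbb E\Big[\bar\ell_t(y_t)-\min_{y\in\mathcal Y}\bar\ell_t(y)\Big].$$
On an i.i.d. stream the benchmark is the Bayes predictor, and by Jensen's inequality $\mathcal E$ also bounds the excess risk of the time-averaged predictor. On a sequence fixed in advance, $\bar\ell_t=\ell_t$, and $\mathcal E$ bounds the expected average regret against any class of $\mathcal Y$-valued predictors. Our upper bounds hold for every stream. Our lower bounds use i.i.d. streams.

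### 3.1 Online Boosting Setup

In each round, weak learners $\mathcal A_1,\dots,\mathcal A_N$ see $x_t$ and predict $h_t^1,\dots,h_t^N\in\mathbb R^m$. The booster follows a **rule** $(y,g^1,\dots,g^N)$. It predicts $y_t=y(h_t^1,\dots,h_t^N)\in\mathcal Y$, sees $\ell_t$, and sends to $\mathcal A_i$ the regression target
$$g_t^i=g^i(\ell_t;h_t^1,\dots,h_t^{i-1}),\qquad\|g_t^i\|\le1.$$
The maps $y$ and $g^i$ are arbitrary. They may be randomized, and they may change between rounds according to the past. The booster is black-box, meaning that it learns about $x_t$ only through the weak learners. Up to a scaling of the targets, both algorithms of Hu et al. have this form. Our algorithms use one fixed deterministic rule.

From now on $\mathbb E$ also averages over a uniformly random round, and we drop the index $t$.

## 4 WEAK ONLINE LEARNING

**Definition 4.1 (Conditional Edge).** A weak learner has conditional edge $\gamma\in(0,1]$ with excess loss $R(T)=o(T)$ if, on the targets $g$ that it receives, its predictions $h$ satisfy
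$$\mathbb E\|\bar g-h\|^2\le(1-\gamma)\,\mathbb E\|\bar g\|^2+R(T)/T.$$
We write $\rho=R(T)/(\gamma T)$, which tends to zero with $T$.

Our algorithms use the weak learners through one subroutine, which is least-squares boosting with a projection. Let $g$ be a function of $\ell$ and of earlier learners' predictions, with $\|g\|\le G$. Then $\mathrm{Fit}(g,G,n)$ takes $n$ new learners and starts from $u^0=0$. Its $j$-th learner has target $(g-u^{j-1})/(2G)$. If that learner predicts $h^j$, then $u^j$ is the projection of $u^{j-1}+2Gh^j$ onto the ball of radius $G$. The output is $u^n$.

**Lemma 4.2.** *If the learners have conditional edge $\gamma$, then $u=\mathrm{Fit}(g,G,n)$ satisfies*
$$\mathbb E\|u-\bar g\|^2\le(1-\gamma)^n\,\mathbb E\|\bar g\|^2+4G^2\rho.$$

*Proof.* The ball contains $\bar g$, so projecting does not increase the distance to $\bar g$. Definition 4.1 then gives $\mathbb E\|u^j-\bar g\|^2\le(1-\gamma)\mathbb E\|u^{j-1}-\bar g\|^2+4G^2R(T)/T$. Iterate. ∎

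The output of Fit depends only on predictions. A booster built from Fit can therefore run before $\ell$ is revealed, and compute the targets afterwards.

### 4.1 Why Is the Conditional Edge Reasonable?

The edge of Hu et al., taken in expectation, is Definition 4.1 with $g$ in place of $\bar g$. If it held for all targets, one could apply Fit to $\arg\min\ell$ and predict the minimizer of every individual loss. So it leaves no room for label noise. The conditional edge is weaker, and it follows from the usual batch assumption whatever the noise.

**Proposition 4.3.** *(a) The edge of Hu et al., taken in expectation, implies the conditional edge with the same $\gamma$ and $R$.*

*(b) Let the stream be i.i.d. and the rule fixed. Suppose a class $\mathcal H$ satisfies $\inf_{h\in\mathcal H}\mathbb E\|q(x)-h(x)\|^2\le(1-\gamma)\mathbb E\|q(x)\|^2$ for every function $q$ into the unit ball. Suppose also that some online algorithm has expected square-loss regret $R_0(n)=o(n)$ against $\mathcal H$. Then $N$ copies of that algorithm, suitably scheduled, all have conditional edge $\gamma$.*

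The proof is in Appendix A.

## 5 ALGORITHM

Throughout this section every weak learner has conditional edge $\gamma$.

### 5.1 Scalar Predictions

Let $m=1$. One could run bisection separately for each example, estimating each derivative with Fit. That takes $\Lambda$ steps, each of which costs $\Lambda/\gamma$ learners to make reliable. To do better, we take unreliable steps and keep checking a few of the earlier ones.

**States.** Extend each loss to $\mathbb R$ with slope $-1$ to the left of $\mathcal Y$ and $+1$ to the right. Let $\mathcal L$ be the convex set of extended losses $f$, each with a choice of subgradients $f'$. Both $\ell$ and $\bar\ell$ belong to $\mathcal L$, the latter with subgradients $\overline{\nabla\ell}$. For an interval $I=[a,b]$ with midpoint $c$, define
$$r_I(f)=\big(f(a)-f(c),\ f(b)-f(c),\ -f'(a),\ f'(b)\big).$$
A **state** is a tuple $s=(I,A,B,\alpha,\beta)$, and we put $V=A+B$. The state claims that the first two entries of $r_I(\bar\ell)$ are $A$ and $B$, and that the last two are at most $\alpha$ and $\beta$. Its trimmed interval is
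$$I^+=\Big[a+\frac V{20\alpha},\,b\Big]\ \text{ if }A\ge B,\qquad I^+=\Big[a,\,b-\frac V{20\beta}\Big]\ \text{ otherwise.}$$
Let $q_s(f)\in\mathbb R^8$ list $r_I(f)$ and then $r_{I^+}(f)$, each divided coordinatewise by $(V,V,\alpha,\beta)$. This vector is linear in $(f,f')$, and $\mathcal Q_s=\{q_s(f):f\in\mathcal L\}$ is compact and convex. For $u\in\mathcal Q_s$, define the **defect**, which measures how far $u$ is from the claim, and the next state:
$$\mathrm{def}_s(u)=\max\{|u_1-A/V|,\ |u_2-B/V|,\ u_3-1,\ u_4-1\},$$
$$\mathrm{next}(s,u)=\big(I^+,\ Vu_5,\ Vu_6,\ \alpha\max\{\tfrac12,u_7\},\ \beta\max\{\tfrac12,u_8\}\big).$$

**The stack.** Fix an integer $K\ge2$. Put $L=1000K$ and $\delta=1/L$. The root state is $s_0=([-L,L],L,L,1,1)$. The algorithm keeps a stack of checkpoints. Entry $v$ has a state $s_v$, a depth $d_v$, an age $k_v$, an estimate $u_v\in\mathcal Q_{s_v}$, and the weight $W_v=2^{-d_v}4^{k_v}$.

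> **Algorithm 1: Checkpoint Boosting (one round)**
>
> Let $n_1=\lceil6/\gamma\rceil$, $n_2=\lceil4\ln L/\gamma\rceil$ and $G=8^{K+1}$. Fit is applied to each coordinate separately.
>
> Start with the root $s_0$ at depth 0 and age 1, with any estimate in $\mathcal Q_{s_0}$. Repeat the following stage $K$ times.
>
> 1. **Audit.** For each entry $v$, add $W_v^{-1}\mathrm{Fit}\big(W_v(q_{s_v}(\ell)-u_v),G,n_1\big)$ to $u_v$ and project onto $\mathcal Q_{s_v}$.
> 2. **Rewind.** If the audit moved some non-root $u_v$ by more than $\delta2^{-k_v-1}$, delete the lowest such entry and all entries above it.
> 3. **Age.** Increase every age by 1.
> 4. **Extend.** Let $v$ be the top entry and $s=\mathrm{next}(s_v,u_v)$. Let $u$ be the projection of $2^{d_v}\mathrm{Fit}(2^{-d_v}q_s(\ell),G,n_2)$ onto $\mathcal Q_s$. If $\mathrm{def}_s(u)\le\delta/2$, push $s$ with depth $d_v+1$, age 1 and estimate $u$.
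> 5. **Thin.** While there are consecutive entries $v'',v',v$, listed upwards, with $d_v-d_{v''}\le k_v$, delete $v'$.
>
> Take the lowest entry of depth greater than $K/4$ and predict the midpoint of its interval, projected onto $\mathcal Y$. If there is no such entry, predict 0.

Learners are assigned in advance to a stage, a step, a stack position and a coordinate. For an empty position, Fit is applied to 0 and its output is ignored.

**Theorem 5.1.** *There is an absolute constant $C$ such that Algorithm 1 uses $N\le CK\ln K/\gamma$ weak learners and, on every stream of convex 1-Lipschitz scalar losses,*
$$\mathcal E\le CKe^{-K/600}+C^K\rho.$$
*In particular, $N=O(\Lambda\ln\Lambda/\gamma)$ learners give $\mathcal E\le\epsilon$ once $\rho$ is below a fixed power of $\epsilon$.*

The proof, in Appendix B, has two parts. The first shows that a state with a correct claim asks only for quantities of bounded normalized size, however small the gap to the optimum has become. Such queries are cheap. The second shows that one potential, which adds the weighted estimation errors to a penalty for low depth, halves in expectation at each stage. Examples that fall behind receive larger weights, and every rewind is paid for by the error that it reveals.

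### 5.2 Vector Predictions

In higher dimension we make every step reliable.

> **Algorithm 2: Cutting-Plane Boosting (one round)**
>
> Let $\mathcal Y_1=\mathcal Y$. For $j=1,\dots,K$:
>
> 1. Let $y^j$ be the centroid of $\mathcal Y_j$.
> 2. Let $u^j=\mathrm{Fit}(\nabla\ell(y^j),1,n)$. Let $z^j$ be the first coordinate of $\mathrm{Fit}((\ell(y^j)-\ell(0))e_1,1,n)$.
> 3. Let $\mathcal Y_{j+1}=\{y\in\mathcal Y_j:\langle u^j,y-y^j\rangle\le0\}$, cutting with $e_1$ instead if $u^j=0$.
>
> Predict the $y^j$ with the smallest $z^j$.

**Theorem 5.2.** *Algorithm 2 uses $N=2Kn$ weak learners and, on every stream of convex 1-Lipschitz losses,*
$$\mathcal E\le(1-1/e)^{K/m}+3\sqrt{K\big((1-\gamma)^n+4\rho\big)}.$$
*For $K=\lceil3m\Lambda\rceil$ and $n=\lceil\ln(K/\epsilon^2)/\gamma\rceil$, this gives $\mathcal E\le4\epsilon+6\sqrt{K\rho}$ with $N=O(m\Lambda\ln(m/\epsilon)/\gamma)$.*

The proof is in Appendix C. For $m=1$, this algorithm uses more learners than Algorithm 1 but depends much more mildly on $\rho$.

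**Remark.** Both algorithms combine predictions non-linearly, but the final model can be additive. Apply $\mathrm{Fit}(y,1/2,n)$ to the booster's own prediction $y$. The result is a projected partial sum of $n$ weak predictions. By Lemma 4.2, using it adds at most $(1-\gamma)^{n/2}+\sqrt\rho$ to $\mathcal E$. So in any dimension only $O(\Lambda/\gamma)$ learners are needed at test time.

## 6 LOWER BOUNDS

In both results below, the distribution is fixed first and the booster may know it. As usual in boosting lower bounds, the weak learners may depend on the booster's current rule. For a fixed rule they are fixed functions of $x$.

**Proposition 6.1.** *For all $m,N,\gamma$ there is an i.i.d. stream of square losses such that, for every booster and every $T$, some weak learners with conditional edge $\gamma$ and $R=0$ force $\mathcal E\ge(1-\gamma)^N/8$.*

*Proof.* We use independently failing learners, as Beygelzimer et al. (2015b) do. Let $x$ consist of a uniform $z\in\{\pm e_1/2\}$ and $N$ independent coins with heads probability $\gamma$. Let $\ell(y)=\frac12\|y-z\|^2$. Learner $i$ predicts $\bar g^i$ if coin $i$ is heads, and 0 otherwise. That coin is independent of $\bar g^i$, so the edge is $\gamma$. When all coins are tails, the booster's prediction is independent of $z$, and its expected loss is at least $1/8$. ∎

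So Theorem 5.1 is nearly optimal. The next theorem shows that it has no analogue for vectors.

**Theorem 6.2.** *There is an absolute constant $C$ with the following property. Let $m\ge2$, $\gamma\le1/2$ and $\gamma N\ge\ln(mN)$. There is an i.i.d. stream of 1-Lipschitz, 1-strongly convex losses such that, for every booster and every $T$, some weak learners with conditional edge $\gamma$ and $R=0$ force*
$$\mathcal E\ge\exp\Big(-C\sqrt{\gamma N\ln(mN)}\Big).$$
*The same holds with "convex and 1-smooth" in place of "1-strongly convex".*

On noisy streams, therefore, neither of the two hypotheses in the exponential bound of Hu et al. suffices alone, whatever the booster.

The proof is in Appendix D. It places a tree of hinge losses along a parabola. The Bayes prediction sits at the end of a hidden path, and the tiny probability of each hinge on the path determines the next node. For each level there are *decoy* examples, in which the hinge at that level has a much larger probability. The decoys dominate the square loss. Weak learners can therefore keep their edge for about $\Lambda/\gamma$ calls by explaining only the decoys, while revealing nothing about the next node. The booster cannot remove the decoys of later levels in advance, because they give exactly the same values as the other examples on all earlier queries. The path has about $\Lambda/\ln(mN)$ levels, and the delays add up.

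## 7 CONCLUSION

Under an edge assumption that tolerates noise, boosting a convex Lipschitz loss takes about $\ln(1/\epsilon)/\gamma$ weak learners for scalar predictions, and about $\ln^2(1/\epsilon)/\gamma$ in every other fixed dimension.

A factor $\ln\ln(1/\epsilon)$ remains open in each case, as does the optimal dependence on $m$. We have not optimized the constants of Algorithm 1, and its sample requirement is a polynomial of high degree. The lower bound concerns unweighted least-squares learners. It does not cover the loss-dependent example weights of Newton boosting.

---

# Supplementary Material

## A Proof of Proposition 4.3

(a) Let $v=\mathbb E\|g-\bar g\|^2$. Since $h$ is chosen before $\ell$, we have $\mathbb E\|g-h\|^2=\mathbb E\|\bar g-h\|^2+v$ and $\mathbb E\|g\|^2=\mathbb E\|\bar g\|^2+v$. Substituting gives Definition 4.1 with an extra term $-\gamma v\le0$ on the right.

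(b) Let $n=\lceil\sqrt T\rceil$. Learner $i$ predicts 0 through round $in$. It trains the online algorithm on rounds $(i-1)n+1,\dots,in$, and afterwards predicts with the average $h$ of the $n$ hypotheses produced.

After round $(i-1)n$ its predecessors are fixed functions. Conditionally on those functions, its examples are i.i.d. with some conditional mean $q(x)$. The identity in (a), the regret bound and Jensen's inequality give
$$\mathbb E\|q-h\|^2\le(1-\gamma)\mathbb E\|q\|^2+R_0(n)/n.$$
Each of the first $in$ rounds contributes error at most 1. So $R(T)=Nn+TR_0(n)/n=o(T)$ works. ∎

## B Proof of Theorem 5.1

### B.1 The line search

Call a state *admissible at depth $d$* if it is reached from $s_0$ by $d$ steps $s\mapsto\mathrm{next}(s,u)$, each with $u\in\mathcal Q_s$ and $\mathrm{def}_s(u)\le\delta$. Let $w=(b-a)/2$. Note that $\mathrm{def}_s$ is 1-Lipschitz.

**Lemma B.1.** *Every state admissible at depth $d\le K$ satisfies:*

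1. *$A,B>0$ and $\max\{A/B,B/A\}\le2(1+10\delta)^d\le3$;*
2. *$\alpha w\ge A$ and $\beta w\ge B$;*
3. *if $d\ge1$, each of $V,\alpha,\beta$ is at least half its value in the preceding state;*
4. *$V\le3Le^{-d/150}$.*

*Proof.* The root satisfies 1 and 2. Consider a step from a state that satisfies them, and mark the new state by $+$. By symmetry assume $A\ge B$. Write $u=q_s(f)$ with $f\in\mathcal L$, and let $A_0,B_0$ be the first two entries of $r_I(f)$.

The defect bound puts $A_0,B_0$ within $\delta V$ of $A,B$, which are at least $V/4$. Hence
$$A_0/B_0\le(1+10\delta)A/B,\qquad A_0\ge(\tfrac12-\delta)V,\qquad0<B_0\le(\tfrac12+\delta)V.$$
Put $\tau=V/(20\alpha)$ and $\theta=\tau/w$. By item 2, $\theta\le1/10$. Let $D=f(a)-f(a+\tau)$ and $J=f(c+\tau/2)-f(c)$, so that
$$A^+=A_0-D-J,\qquad B^+=B_0-J.$$
Convexity and $-f'(a)\le(1+\delta)\alpha$ give
$$\theta A_0\le D\le(1+\delta)V/20,\qquad-\theta A_0/2\le J\le\theta B_0/2.$$
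In particular $|J|\le D$. It follows that $A^+\ge0.39V$, $B^+\le0.56V$ and $V^+\ge V/2$. Also
$$B^+\ge(1-\theta/2)B_0>0,\qquad A^+-B^+\le(1-\theta)(A_0-B_0).$$
Thus $B^+/A^+\le2$ and $A^+/B^+\le\max\{1,A_0/B_0\}$. This proves item 1. Item 3 is now proved for $V$, and it holds for $\alpha,\beta$ by definition. Item 2 follows from $\alpha^+\ge-f'(a+\tau)\ge A^+/w^+$ and $\beta^+\ge f'(b)\ge B^+/w^+$.

For item 4, consider $\Psi=Vw^2\alpha\beta$. With $V_0=A_0+B_0\le(1+2\delta)V$,
$$V^+\le V_0-D+\theta A_0\le V_0e^{\theta-D/V_0},\qquad(w^+)^2=(1-\theta/2)^2w^2\le e^{-\theta}w^2.$$
Moreover $\alpha^+\le(1+\delta)\alpha$ and $\beta^+\le(1+\delta)\beta$. Either $\alpha^+=\alpha/2$, or $-f'(a+\tau)>\alpha/2$ and then $D\ge V/40\ge V_0/41$. In both cases
$$\Psi^+\le e^{4\delta-1/41}\Psi\le e^{-1/50}\Psi.$$
At the root $\Psi=2L^3$, while items 1 and 2 give $\Psi\ge VAB\ge3V^3/16$. Item 4 follows. ∎

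**Lemma B.2.** *Let $s$ be admissible at depth $d\le K$. Let $f\in\mathcal L$ and $\eta=\mathrm{def}_s(q_s(f))$.*

1. *$\|q_s(f)\|\le26(1+\eta)$ and $\|q_s(f)\|_\infty\le2^K$.*
2. *If $\eta\le2\delta$, then $f(c)-\min f\le V$.*
3. *If $d<K$, $u\in\mathcal Q_s$, $\mathrm{def}_s(u)\le\delta$ and $s^+=\mathrm{next}(s,u)$, then $\mathrm{def}_{s^+}(q_{s^+}(f))\le2\|u-q_s(f)\|$.*

*Proof.* Let $A_0,B_0$ be the first two entries of $r_I(f)$. Convexity and reflection about $c$ give
$$|f(y)-f(c)|\le\max\{|A_0|,|B_0|\}\le(\tfrac34+\eta)V\qquad\text{for }y\in I.\tag{1}$$
So the four function-value coordinates of $q_s(f)$ are at most $2(1+\eta)$ in absolute value. If $a^+$ is the left end of $I^+$, then
$$-(1+\eta)\alpha\le f'(a)\le f'(a^+)\le2(1+\eta)V/w^+\le9(1+\eta)\alpha,$$
because $w^+\ge0.95w$ and $V\le4A\le4\alpha w$. The right end is symmetric. Since $9\sqrt8<26$, the first bound in item 1 follows.

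For the second bound, the entries of $r_I(f)$ and $r_{I^+}(f)$ are at most $(L,L,1,1)$ in absolute value, and $(V,V,\alpha,\beta)\ge2^{-K}(2L,2L,1,1)$ by Lemma B.1.

If $\eta\le2\delta$, then $A_0,B_0>0$, so $f$ is minimized in $I$. Now (1) gives item 2.

For item 3, the last four coordinates of $q_s(f)$ and the first four of $q_{s^+}(f)$ are the same readings $r_{I^+}(f)$. The state $s^+$ makes claims that the readings in $u$ satisfy exactly, and its normalizers are smaller by at most a factor 2. ∎

### B.2 The stack

Every $f\in\mathcal L$ has $f(\pm L)-f(0)\in[L-1,L]$, so every point of $\mathcal Q_{s_0}$ has defect at most $\delta/2$. Any other entry is pushed with defect at most $\delta/2$. While it survives, its estimate moves by at most $\sum_{k\ge1}\delta2^{-k-1}=\delta/2$ in total. So all surviving estimates have defect at most $\delta$, and all states are admissible. By Lemma B.2, every coordinate passed to Fit is bounded by $G$.

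Between stages, an entry $v$ and the entry $v'$ just below it satisfy
$$d_v-d_{v'}\le k_v\qquad\text{and}\qquad d_v-d_{v'}\le k_{v'}-k_v.\tag{2}$$
Both hold when $v$ is pushed, and aging preserves them. Thinning preserves the first by its test, and the second by addition.

After thinning, any three consecutive entries have $k_{v''}-k_v\ge d_v-d_{v''}>k_v$. So ages double every two positions down the stack. Ages lie in $[1,K+1]$, so there are at most $2\log_2(K+1)+2$ entries. Each stage therefore uses $O(n_1\ln K+n_2)=O(\ln K/\gamma)$ learners, which proves the bound on $N$.

### B.3 The potential

States and weights depend only on predictions, and $q_s$ is linear. Hence $\overline{q_s(\ell)}=q_s(\bar\ell)\in\mathcal Q_s$, and projecting onto $\mathcal Q_s$ never increases an estimation error. Define
$$e_v=\|u_v-q_{s_v}(\bar\ell)\|,\qquad X=\delta^{-2}\sum_vW_v^2e_v^2,\qquad Y=4^{-d_{\rm top}}.$$
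We follow one stage that starts with values $X,Y$. Let $\omega\le C^K\rho$ bound $\delta^{-2}$ times the sum of the terms $4G^2\rho$ over all calls to Fit in a stage.

*Audit.* Let $X'$ be the value of $X$ just after the audit. Summing Lemma 4.2 over positions and coordinates gives
$$\mathbb EX'\le\mathbb EX/400+\omega.\tag{3}$$

*Rewind.* Let $Y'$ be the value of $Y$ after this step. Suppose $v$ is the lowest deleted entry, with errors $e_v$ and $e_v'$ before and after the audit. Then $e_v+e_v'>\delta2^{-k_v-1}$. By (2),
$$Y'\le4^{k_v-d_v}=W_v^24^{-k_v}\le8\delta^{-2}W_v^2\big(e_v^2+(e_v')^2\big).$$
So, whether or not a rewind occurs,
$$Y'\le Y+8(X+X').\tag{4}$$

*Extend.* Let $e$ be the current error of the top entry, so that $Y'e^2\le\delta^2X'$. By Lemma B.2, the new state $s$ has $\mathrm{def}_s(q_s(\bar\ell))\le2e$. Hence $\|q_s(\bar\ell)\|^2\le26^2(1+2e)^2\le3380(1+e^2)$.

Let $\tilde e=\|u-q_s(\bar\ell)\|$ and $Z=\delta^{-2}Y'\tilde e^2$. The target in this step is $\sqrt{Y'}\,q_s(\ell)$, and $(1-\gamma)^{n_2}\le\delta^4\le\delta^2/(400\cdot3380)$. Lemma 4.2 gives
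$$\mathbb EZ\le\mathbb E[Y'+X']/400+\omega.\tag{5}$$
If $s$ is pushed, $Y'$ is divided by 4. If not, then $2e+\tilde e>\delta/2$, which gives $Y'\le32X'+8Z$.

Aging multiplies squared weights by 16, a new entry has squared weight $4Y'$, and deletions only remove terms from $X$. Thinning does not change the top entry. So the values at the end of the stage satisfy
$$Y''\le Y'/4+32X'+8Z,\qquad X''\le16X'+4Z.$$
Applying (5), (4) and (3) in turn,
$$\begin{aligned}\mathbb E[Y''+16X'']&\le0.43\,\mathbb EY'+289\,\mathbb EX'+O(\omega)\\&\le0.43\,\mathbb EY+5\,\mathbb EX+O(\omega)\ \le\ \tfrac12\mathbb E[Y+16X]+O(\omega).\end{aligned}$$
Initially $Y+16X=O(K^2)$ by Lemma B.2. After $K$ stages, $\mathbb E[X+Y]=O(K^22^{-K}+\omega)$. By Markov's inequality, $X+Y<2^{-K/2}$ except with probability $O(K^22^{-K/2}+2^{K/2}\omega)$.

Suppose $X+Y<2^{-K/2}$. The bound on $Y$ shows that some entry has depth greater than $K/4$. Let $v$ be the lowest one. By (2), $W_v\ge2^{k_v-d_v}\ge2^{-d_{v'}}\ge2^{-K/4}$, so the bound on $X$ gives $e_v\le\delta$. Thus $q_{s_v}(\bar\ell)$ has defect at most $2\delta$. By Lemmas B.2 and B.1, the midpoint has excess loss at most $3Le^{-K/600}$. Projecting it onto $\mathcal Y$ does not increase the extended loss.

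On the remaining event the excess loss is at most 1. Enlarging $C$ completes the proof. ∎

## C Proof of Theorem 5.2

We use Grünbaum's theorem (1960): a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

Let $y^*$ minimize $\bar\ell$, and take any $\theta$ with $(1-1/e)^{K/m}<\theta\le1$. The set $(1-\theta)y^*+\theta\mathcal Y$ has larger volume than $\mathcal Y_{K+1}$. So one of its points $y$ is removed at some step $j$, and then $\langle u^j,y-y^j\rangle\ge0$. The vector $\bar g^j=\overline{\nabla\ell(y^j)}$ is a subgradient of $\bar\ell$ at $y^j$. Therefore
$$\bar\ell(y^j)\le\bar\ell(y)+\langle\bar g^j,y^j-y\rangle\le\bar\ell(y^*)+\theta+\|\bar g^j-u^j\|.$$
Choosing the smallest $z^j$ loses at most a further $2\max_j|z^j-\bar\ell(y^j)+\bar\ell(0)|$. Bound each maximum over $j$ by the root of the sum of squares, apply Jensen's inequality and Lemma 4.2, and let $\theta$ decrease to $(1-1/e)^{K/m}$. ∎

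## D Proof of Theorem 6.2

The notation here is independent of Appendix B. Set
$$Q=mN,\quad S=\Big\lceil\sqrt{\gamma N/\ln Q}\Big\rceil\le N,\quad n=\lceil N/S\rceil,$$
$$M=100Q,\quad D=M^6,\quad\mu=\frac{\gamma e^{-5\gamma n}}{S+1}.$$

### D.1 The distribution

Take the complete $D$-ary tree of depth $S$. Let $\mathcal V$ be its set of internal nodes, so $|\mathcal V|\le D^S$. Put
$$r_d=(4D)^{-d},\qquad\sigma=\frac1{2M|\mathcal V|},\qquad c_0=\sigma\mu,\qquad\Gamma=2^{-S}c_0r_S^2.$$
A node $v$ at depth $d$ owns the interval $[a_v,a_v+r_d]$. The root owns $[0,1]$, and the children of $v$ have left ends $a_v+4jr_{d+1}$ for $0\le j<D$. Children's intervals lie inside their parent's. Distinct intervals at depth $d$ are at least $3r_d$ apart.

**Losses.** For $z\in\mathbb R^2$ let $L_a(z)=z_2-2az_1+a^2$. This function is affine, and $L_a(s,s^2)=(s-a)^2$. Define
$$F_0=c_0L_0+\max_{a\in[0,1]}(-L_a)_+,\qquad H_v=\big(4r_d^2-L_{a_v-r_d}\big)_+\quad(v\in\mathcal V\text{ at depth }d).$$
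Given $\xi\in[0,2M]^{\mathcal V}$, let $F=F_0+H_v$ with probability $\sigma\xi_v$ for each $v$, and let $F=F_0$ with the remaining probability. The mean of $F$ is
$$F_\xi=F_0+\sigma\sum_v\xi_vH_v.$$
For $\xi$ outside this cube, let $F=F_0$. Every such $F$ is convex and 7-Lipschitz. With $\tau=\Gamma/7$, the loss is
$$\ell(y)=\frac\tau{14}F\big((y_1,y_2)/\tau\big)+\frac12\|y\|^2.\tag{6}$$
It is 1-Lipschitz and 1-strongly convex on $\mathcal Y$.

**The hidden path.** Draw a uniform root-to-leaf path $v_0,\dots,v_S$, and set
$$c_{d+1}=\frac{c_d\,r_d}{r_d+a_{v_{d+1}}-a_{v_d}}\in[c_d/2,\,c_d].$$
Given the path, draw $\mu_0,\dots,\mu_{S-1}$ independently, with $\sigma\mu_d-(c_d-c_{d+1})$ uniform on $[0,\Gamma/(4S)]$. Then $0\le\mu_d\le\mu$. Let $\theta$ denote the path together with these numbers.

**Features.** Take a vector with law $\mathcal N(M\mathbf 1,I)$ on $\mathbb R^{\mathcal V}$, independent of $\theta$. Obtain $\zeta^d$ from it by overwriting coordinate $v_j$ with $\mu_j$ for every $j<d$. Let $\nu$ be the uniform mixture of the laws of $\zeta^0,\dots,\zeta^S$.

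The features are $x=(\xi,U)$, where $\xi\sim\nu$ and $U$ is an independent uniform variable on $[0,1]$. The loss is drawn from $\xi$ as above. This distribution depends only on $m,N,\gamma$.

**Lemma D.1.** *Let $\xi\in[0,2M]^{\mathcal V}$ have $\xi_{v_d}=\mu_d$ for all $d<S$. Put $a=a_{v_S}$ and $z^*=(a,a^2)$. For $z\in\mathbb R^2$, let $\hat z$ be the point of $[0,1]$ nearest to $z_1$. If $|\hat z-a|\ge2r_S$, then $F_\xi(z)-F_\xi(z^*)\ge3\Gamma$.*

*Proof.* Comparing coefficients shows that $c_dL_{a_{v_d}}-(c_d-c_{d+1})L_{a_{v_d}-r_d}$ equals $c_{d+1}L_{a_{v_{d+1}}}$ plus a constant. Telescoping, there is a constant $b$ with
$$c_0L_0+\sum_{d<S}(c_d-c_{d+1})\big(4r_d^2-L_{a_{v_d}-r_d}\big)=c_SL_a+b.$$
Each hinge is nonnegative and at least its argument. The maximum in $F_0$ is at least $-c_SL_{\hat z}(z)$, since $0\le c_S\le1$. Hence
$$F_\xi(z)\ge b+c_S\big((z_1-a)^2-(z_1-\hat z)^2\big)\ge b+c_S(\hat z-a)^2\ge b+4\Gamma.$$

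At $z^*$, both $L_a$ and the maximum in $F_0$ vanish. If $v$ at depth $d$ is off the path, then $|a-(a_v-r_d)|\ge2r_d$, so $H_v(z^*)=0$. If $v$ is on the path, this distance is at most $2r_d$, so $H_v(z^*)$ equals its argument, which is at most 4. Thus $F_\xi(z^*)\le b+4S\cdot\Gamma/(4S)=b+\Gamma$. ∎

### D.2 A randomized resisting oracle

Fix a round and condition on the past and on the booster's randomness. This fixes the rule, and $x$ is independent of it. We construct weak learners for this round.

Once $h^1,\dots,h^{i-1}$ are given, $\bar g^i$ is an affine function of $\xi$ on the cube, because the probabilities of the losses are affine in $\xi$. Write it as $\phi_i:\mathbb R^{\mathcal V}\to\mathbb R^m$.

Split the learners into consecutive blocks $0,\dots,S-1$, each of size at most $n$. A **run** draws $\theta$ and an independent $\xi^0\sim\mathcal N(M\mathbf1,I)$, and then performs phases $d=0,\dots,S-1$.

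In phase $d$, let $O_d=\mathcal V\setminus\{v_0,\dots,v_{d-1}\}$. Take the coefficient vectors of all coordinates of the maps $\phi_i$ from earlier blocks, and restrict them to $O_d$. Let $P_d$ be the orthogonal projection onto their span, viewed as a subspace of $\mathbb R^{\mathcal V}$. Its rank is at most $Q$. Put $\lambda_d=\|P_de_{v_d}\|^2$. The run stops unless

- **(R1)** $\lambda_d\le1/(100M^4)$,
- **(R2)** $\|P_d(\xi^d-M\mathbf1)\|\le M$, and
- **(R3)** $|\xi^d_v-M|\le M/2$ for all $v\in O_d$.

If these hold, define
$$\Delta_d=\frac{(I-P_d)e_{v_d}}{1-\lambda_d},\qquad\beta_d=\xi^d_{v_d}.$$
The vector $\Delta_d$ is supported on $O_d$, and its coordinate $v_d$ is 1. Moving along it changes no $\phi_i$ from an earlier block. Answer the learners $i$ of block $d$ in order, and then update, by
$$h^i=\phi_i(\xi^d-\beta_d\Delta_d),\qquad\xi^{d+1}=\xi^d+(\mu_d-\beta_d)\Delta_d.$$
The run **succeeds** if it completes all phases and (R3) also holds for $d=S$. In that case every $\xi^d$ lies in the cube, and $\xi^S_{v_d}=\mu_d$ for all $d<S$.

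We record two properties. First, let $i$ be in block $d$, and let $\psi_i$ be the linear part of $\phi_i$ applied to $\Delta_d$. Then
$$\phi_i(\xi^d)=h^i+\beta_d\psi_i,\qquad\phi_i(\xi^j)=h^i+\mu_d\psi_i\quad\text{for all }j>d.\tag{7}$$
Second, the tests and answers of phases $0,\dots,d$ use only $\xi^0$, $v_0,\dots,v_d$ and $\mu_0,\dots,\mu_{d-1}$. Conditionally on these variables,
$$v_{d+1}\text{ is a uniformly random child of }v_d.\tag{8}$$

The vectors $\xi^d$ depend on the booster's rule. The next lemma shows that their laws are nevertheless dominated by the fixed laws of the $\zeta^d$.

**Lemma D.2.** *Let $\mathcal R_d$ be the event that phases $0,\dots,d-1$ are completed. For every $\Phi\ge0$ and $d\le S$,*
$$\mathbb E\big[\Phi(\theta,\xi^d)\,\mathbf 1_{\mathcal R_d}\big]\le2^d\,\mathbb E\,\Phi(\theta,\zeta^d).$$

*Proof.* The case $d=0$ is an equality. Assume the claim for $d$.

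Given $\theta$ and any vector $\xi$, define its *replay* recursively by $h^i=\phi_i(\xi-\mu_j\Delta_j)$ for $i$ in block $j<d$. Here $\phi_i$ and $\Delta_j$ are computed from the earlier replayed answers, with $\Delta_j=0$ if $\lambda_j=1$. By (7), on $\mathcal R_d$ the replay of $\xi^d$ reproduces the actual answers. So the tests of phase $d$ and the vector $\xi^{d+1}$ are functions of $(\theta,\xi^d)$. By the induction hypothesis, at the cost of a factor $2^d$ we may perform phase $d$ on $\zeta=\zeta^d$ instead.

Condition on all of $\theta$ except $\mu_d$, and write $\Phi(\mu_d,\cdot)$ for $\Phi(\theta,\cdot)$. Then $\mu_d$ has a density $\varrho$ supported in $[0,1]$, and the replay does not use it. The replay makes at most $Q$ adaptively chosen affine measurements of the Gaussian vector $\zeta|_{O_d}$. Orthogonalize them in order. Each new direction then yields a fresh standard normal variable, which gives two facts:

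- $\|P_d(\zeta-M\mathbf1)\|^2$ is stochastically dominated by $\chi^2_Q$.
- The answers determine $P_d$ and $P_d(\zeta-M\mathbf 1)$. Given the answers, $\zeta|_{O_d}$ is Gaussian with mean $M\mathbf1+P_d(\zeta-M\mathbf1)$ and covariance $I-P_d$.

Condition on answers that satisfy (R1) and (R2). Then $\beta=\zeta_{v_d}$ has law $\mathcal N(M+\eta,1-\lambda_d)$, where
$$|\eta|=|\langle P_de_{v_d},P_d(\zeta-M\mathbf1)\rangle|\le1/(10M).$$
The vector $\zeta-\beta\Delta_d$ is uncorrelated with $\beta$, hence independent of it.

Let $p$ be this conditional density of $\beta$, and let $p_0$ be the density of $\mathcal N(M,1)$. For $t\in[0,1]$ we have $(t-M-\eta)^2/(1-\lambda_d)\le(t-M)^2+0.3$, so $p(t)\ge p_0(t)/2$. The update keeps $\zeta-\beta\Delta_d$ and replaces $\beta$ by an independent draw from $\varrho$. So, given the answers,
$$\mathbb E\,\Phi\big(\mu_d,\zeta+(\mu_d-\beta)\Delta_d\big)=\mathbb E\Big[\Phi(\beta,\zeta)\frac{\varrho(\beta)}{p(\beta)}\Big]\le2\,\mathbb E\Big[\Phi(\beta,\zeta)\frac{\varrho(\beta)}{p_0(\beta)}\Big].$$
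Average over the answers. Since $\Phi\ge0$, we may impose (R3) on the left and drop (R1) and (R2) on the right. Without conditioning on the answers, $\beta$ has density $p_0$ and is independent of the other coordinates of $\zeta$. So the right side becomes $2\,\mathbb E\,\Phi(\mu_d,\zeta^{d+1})$. ∎

**Lemma D.3.** *Let $y=y(h^1,\dots,h^N)$ be the booster's prediction on the answers of the run, and let $z=(y_1,y_2)/\tau$. With probability at least $1/2$, the run succeeds and $|\hat z-a_{v_S}|\ge2r_S$.*

*Proof.* We have $\lambda_0=0$. For $d\ge1$, the numbers $\|P_de_v\|^2$ sum to at most $Q$ over the $D$ children $v$ of $v_{d-1}$. By (8) and Markov's inequality, the run reaches phase $d$ and fails (R1) with probability at most $100M^4Q/D=1/(100Q)$. The sum over phases is at most $1/100$.

By Lemma D.2, the first fact in its proof, and the standard $\chi^2$ and Gaussian tail bounds, all failures of (R2) or (R3) together have probability at most
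$$(S+1)2^S\big(2^{Q/2}e^{-M^2/4}+2D^Se^{-M^2/8}\big)\le1/100.$$
Here we used $S\le Q$ and $M=100Q$.

Finally, at most one child $v$ of $v_{S-1}$ has $|\hat z-a_v|<2r_S$. By (8), the probability that all phases are completed and $v_S$ is that child is at most $1/D$. ∎

### D.3 The weak learners

We construct a joint law of $\xi$ and the predictions. To give an example *exact predictions* from some learner onwards means to set $h^i=\bar g^i$ recursively. Each successful run contributes the following weighted examples.

- The vector $\xi^S$ has mass 1 and receives all answers of the run.
- For each $d<S$, the decoy $\xi^d$ has mass $\gamma$. All of it receives the run's answers in the blocks before $d$. Within block $d$, nested portions of mass $\alpha_l=\gamma(1-\gamma)^{5l}$ receive the first $l$ answers. Mass that drops out receives exact predictions from then on, and so does all of the decoy after block $d$.

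Multiply all masses by $\kappa=2^{-S}/(S+1)$ and integrate over successful runs. By Lemma D.2, the $\xi$-marginal of the resulting measure is at most $\nu$. Give exact predictions to the remainder of $\nu$.

We now have a probability law for $(\xi,h^1,\dots,h^N)$ whose first marginal is $\nu$. Realize the predictions as measurable functions of $x=(\xi,U)$. These functions are the weak learners.

**The edge holds.** Exact predictions have zero error. So it suffices to check the edge inequality on the examples contributed by a single run. Let $i$ be the $l$-th learner of block $d$.

Since $1-\gamma\ge e^{-2\gamma}$, the choice of $\mu$ gives $(S+1)\mu^2\le\gamma\alpha_l$. Also $\beta_d\ge1$ by (R3). By (7), the weighted sum of $\|\bar g^i-h^i\|^2$ is at most
$$\big(\alpha_l\beta_d^2+(S+1)\mu^2\big)\|\psi_i\|^2\le(1+\gamma)(1-\gamma)^5\,\alpha_{l-1}\beta_d^2\|\psi_i\|^2.\tag{9}$$
To bound the weighted sum of $\|\bar g^i\|^2$ from below, keep only $\xi^S$ and the mass $\alpha_{l-1}$ of $\xi^d$ that received all previous answers. They contribute
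$$\begin{aligned}\|h^i+\mu_d\psi_i\|^2+\alpha_{l-1}\|h^i+\beta_d\psi_i\|^2&\ge\frac{\alpha_{l-1}}{1+\alpha_{l-1}}(\beta_d-\mu_d)^2\|\psi_i\|^2\\&\ge(1-\gamma)^3\,\alpha_{l-1}\beta_d^2\|\psi_i\|^2.\end{aligned}\tag{10}$$
The first inequality minimizes over $h^i$. The second uses $\alpha_{l-1}\le\gamma$ and $\mu_d\le\gamma\beta_d$. Since $(1+\gamma)(1-\gamma)^2\le1-\gamma$, the bound (9) is at most $1-\gamma$ times the bound (10). Thus Definition 4.1 holds in this round with $R=0$.

### D.4 The excess risk

Consider the example $\xi^S$ of a run as in Lemma D.3. The point $(\tau z^*,0,\dots,0)$ lies in $\mathcal Y$ and has squared norm at most $2\tau^2$. By (6) and Lemma D.1, the booster's excess loss on this example is at least
$$\frac\tau{14}\cdot3\Gamma-\tau^2=\frac{\tau^2}2.$$
Such examples have probability at least $\kappa/2$, and all others have nonnegative excess loss. The construction applies in every round, so $\mathcal E\ge\kappa\tau^2/4$.

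For smooth losses, drop the quadratic term in (6). The remaining function is $\frac12$-Lipschitz on $\mathbb R^m$. Its Moreau envelope with parameter $\tau^2$ is convex, $\frac12$-Lipschitz and $\tau^{-2}$-smooth, and lies at most $\tau^2/8$ below it. Multiply the envelope by $\tau^2$. The resulting loss is 1-smooth, and the excess loss above becomes at least $\tau^2(3\tau^2/2-\tau^2/8)\ge\tau^4$. Sections D.2 and D.3 are unchanged.

In both cases $\mathcal E\ge\kappa\tau^4/2$. Therefore
$$\ln(1/\mathcal E)=O\big(S\ln Q+\gamma n+\ln(1/\gamma)\big).$$
The hypothesis $\gamma N\ge\ln Q$ gives $1/\gamma\le Q$ and $S\le2\sqrt{\gamma N/\ln Q}$. Also $\gamma n\le\gamma N/S+1\le\sqrt{\gamma N\ln Q}+1$. So each of the three terms is $O(\sqrt{\gamma N\ln(mN)})$. ∎
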